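# How Much Machine Authorship Can a Text Prove? Theory and Near-Optimal Certification under Cut-and-Continue Editing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully machine-generated texts (MGTs) contain spans that a person could have written. We ask how much machine involvement a single text can prove. In our model a human source writes drafts, and an adaptive editor repeatedly cuts a draft, optionally adds one token or sentence, and requests a fresh continuation. The sources may have arbitrary dependence. We turn any authorship-boundary detector into a finite-sample lower confidence bound on the number of edits, valid against every such editor. The procedure needs only the ability to sample human continuations. If human likelihoods are also available, a proxy model of the machine gives a nearly optimal bound. For every machine, some editor reproduces its law exactly with a number of edits $N$ that, at any fixed confidence level, exceeds our bound by $O(\sqrt{(N+1)(R+\log n)})$. Here $n$ is the text length and $R$ is the proxy's excess log-loss on the text. The term $\sqrt{NR}$ is unavoidable in the worst case. Over a finite alphabet, one proxy makes the gap $o(n)$ for all stationary machines. We also locate the edit budget at which detection fails, and give an exact formula for the proportion of hidden human-like spans in this model. Edits that alter a passage while keeping the text after it are not covered.

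**Index Terms:** Machine-generated text detection, hidden human-like spans, authorship certification, boundary detection.

## I. Introduction

Detectors are increasingly asked how much of a document came from a large language model (LLM). Wu et al. [1] identified an obstacle: even a text produced entirely by an LLM contains hidden human-like spans. They exhibited such spans by exact sentence matching, modeled them as a proportion $\alpha$ of sentences drawn from the human distribution, and proposed filtering them before detection. They treat exact matching as a conservative proxy and leave the true proportion undetermined.

The closest theory follows two lines. (1) Binary detection theory compares a human law with a machine law [2], [3], possibly under random contamination [4]. (2) Certification methods bound the machine content from below with the help of a watermark key [5], [6]. Neither determines how much an unwatermarked text proves about its own history.

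The difficulty is selection. An editor who reads ahead can keep those stretches of human writing that happen to look machine-like, and so obtain a machine-like text while writing very little. This leads to three questions.

- **RQ1:** How few edits turn human drafts into an exact sample of machine text?
- **RQ2:** Up to how many edits can edited human text be distinguished from MGT?
- **RQ3:** Can one procedure certify this amount from a single text, without knowing the machine?

We answer them for cut-and-continue editing, with no independence, Markov or mixing assumption on the human source. Our contributions are as follows.

- **We determine the hidden human-like proportion (RQ1, Section III-B).** It equals $(n+1)/n$ times the error rate of the best detector of a single machine-to-human boundary. Each text also has a *machine content* $\Lambda$, computed in one pass from the two likelihoods. No editor that reproduces the machine's law is likely to use substantially fewer than $\Lambda$ edits.
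- **We locate the detection threshold (RQ2, Section III-C).** The minimax error against $k$ edits is essentially $\Pr[\Lambda\le k]$, with $k$ shifted by $O(\sqrt{k\log n}+\log n)$.
- **We give a model-agnostic certificate and prove it nearly optimal (RQ3, Section IV).** This is the main result. We cut the text at every position, let the human source complete it, and count how often a boundary detector finds the cut. The resulting bound is valid for every detector. Given human likelihoods and a proxy for the machine, it matches every other valid certificate up to a loss governed by the proxy's log-loss.

## II. Related Work

Sadasivan et al. [2] and Chakraborty et al. [3] relate detection to total variation distance, and Wu et al. [1] extend the latter analysis to hidden spans. Li, Chakraborty and Tewari [4] find an exact asymptotic boundary for finite-order Markov sources under history-dependent Huber contamination. They allow a class of human sources, whereas we fix one. Our bounds are non-asymptotic, allow arbitrary dependence, and cover editors who read ahead and backtrack.

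Chen [5] and Ye [6] give confidence bounds for watermarked content, and Lu et al. [7] estimate token-level authorship. Amin et al. [8] observe that different workflows can leave identical transcripts. We quantify this ambiguity for one class of workflows. Boundary detection is an established task [9], and truncating and regenerating a text is the basis of DNA-GPT [10].

Producing one law from drafts of another is the problem of speculative decoding [11]. Yin et al. [12] show that token-by-token verification costs a sum of total variation distances. The editor in Lemma 1 is the block verification algorithm of Sun et al. [13], run on full-length drafts. That algorithm is known to be optimal among single-draft verifiers that carry no memory between rounds [13], [14]. We use it as a building block. Our subject is the reverse problem, in which an observer sees only the final text and must bound the number of edits.

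Several tools are classical. Recursion (1) is Page's CUSUM [15], and its last record is the maximum-likelihood change-point estimate studied by Hinkley [16]. Lemma 2 uses Khas'minskii's moment argument [17], Lemma 4 uses the method of mixtures [18], and Corollary 1 uses universal coding [19].

## III. Hidden Human-Like Spans Limit What a Text Can Prove

### A. Formalization

**Text Data Definition.** Let $\mathcal S$ be a finite set of *units*, such as tokens or sentences. A text is an element of $\mathcal S^n$. A *source* specifies a next-unit law after every prefix $v$ with $|v|<n$. We write $h(\cdot\mid v)$ for the human source and $m(\cdot\mid v)$ for the machine. The corresponding laws of texts are $H$ and $M$, and $H(\cdot\mid v)$ is the law of a human completion of $v$ to length $n$. Any prompt is regarded as part of the sources.

**Editor Definition.** An *editor* is a randomized procedure that first receives a draft $D_0\sim H$, whose *root* $u_0$ is the empty prefix. In its $j$-th *edit* it chooses a root $u_j$. This is a prefix of any earlier draft, optionally followed by one unit of its own choice. It then receives a fresh draft $D_j\sim H(\cdot\mid u_j)$, conditionally independent of the past. After an almost surely finite number $N$ of edits, it outputs one of its drafts as $X$.

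The editor writes at most $N$ units of $X$. Abandoned drafts are counted in $N$, since otherwise rejection sampling would be free. The IID mixed texts of [1] are a special case with $N=(1-\alpha)n$.

An editor is *single-pass* if each $u_j$ consists of a prefix of $D_{j-1}$ containing $u_{j-1}$ and one written unit, and the last draft is output. Then $X$ consists of $N+1$ human-written spans, possibly empty, separated by $N$ written units.

**Problem Definition.** Fix $\eta\in(0,1)$, and put
$$\zeta=\ln\big(3\sqrt{n+1}/\eta\big).$$
A *certificate* is a randomized function $\tilde N\ge0$ of the text. It is *sound* if $\Pr[\tilde N(X)>N]\le\eta$ for every editor.

Let $N^*$ be the infimum of $\mathbb EN$ over editors whose output has law $M$. The *hidden human-like proportion* is $\alpha^*=1-N^*/n$.

A *boundary detector* is any map $b:\mathcal S^n\to\{0,\dots,n\}$. Let $P_t$ be the law of $t$ machine units followed by a human completion. Define
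$$\mathrm{Acc}(b)=\frac1{n+1}\sum_{t=0}^nP_t[b=t],\qquad \mathrm{Acc}^*=\max_b\mathrm{Acc}(b).$$

### B. Existence and Proportion of Hidden Human-Like Spans

Set $Z_M(\emptyset)=1$. For a prefix $v$ and a unit $s$, define
$$Y_M(vs)=\frac{Z_M(v)\,m(s\mid v)}{h(s\mid v)},\qquad Z_M=\min\{1,Y_M\},\qquad \pi_M=(1-1/Y_M)^+. \tag{1}$$
Here $0/0=0$, and $a/0=\infty$ for $a>0$. Thus $Z_M=1$ when the running likelihood ratio is at a record. The *machine content* and the *last-record detector* are
$$\Lambda_M(x)=\sum_{t=1}^n\pi_M(x_{1:t}),\qquad b_M(x)=\max\{t:Z_M(x_{1:t})=1\}.$$
We drop the subscript when it is clear.

**Lemma 1 (Canonical Editor; after [13]).** *There is a single-pass editor whose output $X$ has law $M$ and for which, given $X$, each position $t$ is written by the editor independently with probability $\pi(X_{1:t})$.*

**Theorem 1 (Proportion of Hidden Human-Like Spans).** *For any sources $H$ and $M$, the following hold.*

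*(i) We have*
$$N^*=\mathbb E_M\Lambda(X)=(n+1)\,\mathrm{Acc}^*-1 .$$
*The canonical editor attains $N^*$, and $b_M$ attains $\mathrm{Acc}^*$.*

*(ii) Every editor with output law $M$ satisfies, with probability at least $1-3\eta$,*
$$\sqrt{N+1}\ge\sqrt{\Lambda(X)+1}-6\sqrt\zeta .$$

*(iii) Let $d(v)=1-\sum_s\sqrt{h(s\mid v)m(s\mid v)}$ and $\Gamma=\mathbb E_M\sum_{t=0}^{n-1}d(X_{1:t})$. Then $\Gamma\le N^*\le16\Gamma+2$.*

All proofs are in the Appendix. Part (i) says that $\alpha^*=\frac{n+1}{n}(1-\mathrm{Acc}^*)$. Part (ii) gives $\Lambda$ a meaning for individual texts. Part (iii) shows that the machine share scales with the *squared* Hellinger distance, which can be far below the total variation distance.

### C. Detection Challenge of Hidden Human-Like Spans

For randomized tests $f$, where $f=1$ means "machine", define the minimax error against $k$ edits by
$$\mathrm{err}_k=\inf_f\Big(\Pr_M[f=0]+\sup_{\text{editors with }N\le k}\Pr[f(X)=1]\Big).$$

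**Theorem 2 (Detection Threshold under Arbitrary Dependence).** *For any sources $H,M$ and any integer $k\ge0$, let $\Delta_k=\sqrt{\Lambda(X)+1}-\sqrt{k+1}$. Then*
$$\Pr_M\big[\Delta_k\le-2\sqrt\zeta\big]-\eta\ \le\ \mathrm{err}_k\ \le\ \Pr_M\big[\Delta_k\le6\sqrt\zeta\big]+3\eta .$$

Detection therefore succeeds on texts whose machine content exceeds the budget, and fails on those whose content is below it. The undecided window has width $O(\sqrt{k\zeta}+\zeta)$. We do not assume that $\Lambda$ concentrates.

## IV. Proposed Method

Computing $\Lambda_M$ requires the machine's law, which is usually unknown. We first give a certificate whose validity does not involve $M$. We then show that a proxy for $M$ makes it nearly optimal.

### A. A Model-Agnostic Counting Principle

Given a text $X$, draw independent completions $C_t\sim H(\cdot\mid X_{1:t})$ for $t=0,\dots,n$. Call the cut $t$ a *hit* if $b(C_t)=t$. Define
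$$K=\#\{\text{hits}\},\qquad \hat N=\max\big\{1,\sqrt K-2\sqrt\zeta\big\}^2-1. \tag{2}$$

**Theorem 3 (Soundness for Every Detector).** *For every source $H$ and every boundary detector $b$, the certificate $\hat N$ is sound. Every editor satisfies $\mathbb EK\le\mathbb EN+1$. If $X\sim M$, then $\mathbb EK=(n+1)\,\mathrm{Acc}(b)$.*

The reason is that a detector names only one position per text. Recompleting a human draft from any point after its root leaves its law unchanged. All cuts along that draft therefore produce at most one hit in expectation, whichever part the editor keeps. A poor detector can weaken the certificate but cannot invalidate it.

### B. Instantiation with a Proxy Model

Let $G$ be any source, such as a surrogate LLM or a mixture of candidates. Its excess log-loss on a text is
$$R(x)=\Big(\ln\frac{M(x)}{G(x)}\Big)^+ .$$
We take $b=b_G$. Only cuts with $Z_G=1$ can be hits, so the procedure has the filter-then-detect form proposed in [1].

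> **Algorithm 1: Stacked Certification**
>
> **Input:** text $X$, human source $H$, proxy $G$, level $\eta$.
>
> 1. *Filter.* Compute $Z_G(X_{1:t})$ by (1), and retain the cuts where it equals $1$.
> 2. *Complete.* At each retained cut, draw $C_t\sim H(\cdot\mid X_{1:t})$.
> 3. *Detect.* Apply the same filter to $C_t$. Record a hit if no cut after $t$ is retained.
> 4. Return $\hat N$ from (2).

**Theorem 4 (Near-Optimality for an Unknown Machine).** *Fix sources $H$ and $G$, and let $\hat N$ be the output of Algorithm 1. For every source $M$, the following hold.*

*(i) Let the canonical editor for $M$ produce $X$ with $N$ edits. With probability at least $1-3\eta$,*
$$\sqrt{N+1}\le\sqrt{\hat N+1}+8\sqrt{R(X)+\zeta},$$
*and hence $\hat N\ge N-16\sqrt{(N+1)(R(X)+\zeta)}$.*

*(ii) Let $\tilde N$ be any sound certificate, even one designed for $M$. For $X\sim M$, with probability at least $1-4\eta$,*
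$$\sqrt{\tilde N+1}\le\sqrt{\hat N+1}+8\sqrt{R(X)+\zeta}.$$

In particular, the certificate recovers a $1-o(1)$ fraction of what can be proved whenever $R+\zeta=o(N)$. If $M$ is one of $J$ candidates and $G$ is their uniform mixture, then $R\le\ln J$. For stationary machines, no list of candidates is needed.

**Corollary 1 (One Certificate for All Stationary Machines).** *There is a proxy $G$, depending only on $\mathcal S$, with the following property. Let $M$ be the law of the first $n$ units of a fixed stationary process. Let $H$ be any source for each $n$, and take $\eta=1/(n+1)$. Then, for $X\sim M$,*
$$\big(\hat N-\Lambda_M(X)\big)/n\to0\quad\text{in probability}.$$

### C. Framework Analysis

*1) Necessity of the Proxy Loss.* The order $\sqrt{NR}$ in Theorem 4 cannot be improved by any method.

**Theorem 5 (Lower Bound for an Unknown Machine).** *Let $\ell$ be an integer, $1\le\rho\le\ell$, and $n=2\ell$. There are sources $H,G$ such that for every sound certificate $\tilde N$, some source $M$ satisfies*
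$$\mathbb E_MR\le\rho+1,\qquad N^*=\ell+\tfrac12\sqrt{\ell\rho},\qquad \Pr_M[\tilde N\le\ell]\ge1-\eta .$$

*2) Localization.* For single-pass editors, the hits also show where the edits are. For an interval $I\subseteq\{1,\dots,n\}$, let $N_I$ count the written positions in $I$ and $K_I$ the hits in $I$. Put $\zeta'=\zeta+2\ln(n+1)$.

**Theorem 6 (All Intervals at Once).** *For every $b$ and every single-pass editor, with probability at least $1-\eta$, all intervals satisfy*
$$\sqrt{K_I}\le\sqrt{N_I+1}+2\sqrt{\zeta'} .$$
*For the canonical editor and $b=b_M$, with probability at least $1-\eta$, all intervals satisfy*
$$\sqrt{(N_I-1)^+}\le\sqrt{K_I}+2\sqrt{\zeta'} .$$

*3) Time Complexity and Scope.* Algorithm 1 uses at most $n+1$ completions and $O(n^2)$ next-unit evaluations. Its main requirement is that the completions come from the source that wrote the drafts. This is a strong requirement for human authors.

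All results also hold with the roles exchanged, so that an LLM drafts and a person edits. If that LLM and its prompt are known, exact completions and likelihoods are available, and $\hat N$ certifies the number of human edits.

## V. The IID Setting

Suppose that units are IID from $h$ or from $m$, with $h\ne m$. Let
$$\varepsilon_j=1-\mathrm{TV}(h^{\otimes j},m^{\otimes j})$$
be the least total error of a detector that sees $j$ units.

**Theorem 7 (Hidden Proportion under the IID Setting).** *Let*
$$\kappa=\exp\Big(-\sum_{j\ge1}\frac{\varepsilon_j}{j}\Big).$$
*As $n\to\infty$, we have $\alpha^*\to1-\kappa$, and $\Lambda(X)/n\to\kappa$ in probability under $M$. For fixed $\beta\geq 0$, the error $\mathrm{err}_{\lfloor\beta n\rfloor}$ tends to $0$ if $\beta<\kappa$ and to $1$ if $\beta>\kappa$.*

The constant $\kappa$ is classical in random-walk theory [16], [20]. Here it shows that the ordinary detection errors determine the hidden proportion exactly.

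For example, take binary units with $h(1)=(1-\delta)/2$ and $m(1)=(1+\delta)/2$, where $0<\delta<1$. Under $M$ the log-likelihood ratio is a nearest-neighbor walk. It reaches new maxima at rate $\delta$, and each has $\pi=2\delta/(1+\delta)$. Hence $\kappa=2\delta^2/(1+\delta)$.

| Way of obtaining $M$ from human text | Least share of non-human units | At $\delta=0.1$ |
|---|---|---|
| Mixture $m=\alpha h+(1-\alpha)m'$ | $2\delta/(1+\delta)$ | 18.2% |
| Replacing units in place | $\delta$ | 10% |
| Cut and continue | $2\delta^2/(1+\delta)$ | 1.82% |

At $\delta=0.1$, a long machine text has exactly the same law as a text in which the human source wrote about 54 of every 55 units.

## VI. Conclusion

Under cut-and-continue editing, the machine content $\Lambda$ determines the hidden human-like proportion, the detection threshold, and the most that a text can prove about its authorship. Counting correctly located cuts gives a sound certificate for any boundary detector, and a nearly optimal one given human likelihoods and a good proxy. The results are theoretical, and we report no experiments. Editors that also revise in place, and human sources known only through a fixed corpus, remain open.

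## Appendix: Proofs

### A. Proof of Lemma 1

Definition (1) gives, including the cases with zeros,
$$h(s\mid v)Z(vs)=\min\{h(s\mid v),Z(v)m(s\mid v)\}=Z(v)m(s\mid v)\big(1-\pi(vs)\big). \tag{3}$$
For $|v|<n$, put $w(v)=\sum_sZ(v)m(s\mid v)\pi(vs)$. Summing (3) over $s$ gives
$$\sum_sh(s\mid v)Z(vs)=Z(v)-w(v).$$
Define $r(v)=Z(v)$ if $|v|=n$. For $|v|<n$, define $r(v)=1$ if $Z(v)=1$, and $r(v)=w(v)/(w(v)+1-Z(v))$ otherwise.

Consider a draft $D$ whose root $u$ has $Z(u)=1$. The editor accepts each length $t\in[|u|,n]$ independently with probability $r(D_{1:t})$. Let $\tau$ be the largest accepted length, which exists because $r(u)=1$. If $\tau=n$, the editor outputs $D$. Otherwise it sets $v=D_{1:\tau}$ and takes $vs$ as the next root with probability $Z(v)m(s\mid v)\pi(vs)/w(v)$.

We claim that $\Pr[\tau\ge t\mid D_{1:t}=v]=Z(v)$. This holds for $t=n$. If it holds for $t+1$, then $\Pr[\tau>t\mid D_{1:t}=v]=Z(v)-w(v)$. Therefore
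$$\Pr[\tau=t\mid D_{1:t}=v]=\big(1-Z(v)+w(v)\big)r(v)=w(v),$$
which proves the claim for $t$. In particular, the editor almost surely never divides by zero.

A round thus ends with the new root $vs$ with probability $H(v\mid u)Z(v)m(s\mid v)\pi(vs)$. It ends with the output $x$ with probability $H(x\mid u)Z(x)$. Iterating (3) from $Z(u)=1$ gives
$$H(v\mid u)Z(v)=M(v\mid u)\prod_{|u|<t\le|v|}\big(1-\pi(v_{1:t})\big).$$
Each new root has $\pi>0$, hence $Z=1$, so the same computation applies to every round. Multiplying over rounds, the probability of output $x$ with set of written positions $T$ is
$$M(x)\prod_{t\in T}\pi(x_{1:t})\prod_{t\notin T}\big(1-\pi(x_{1:t})\big).\qquad\blacksquare$$

We record two properties of this editor.

- **(P1)** Every root has $Z=1$.
- **(P2)** In each round, every $t\ge|u|$ with $Z(D_{1:t})=1$ satisfies $t\le\tau$.

### B. Comparing Hits with Edits

For nonnegative random variables, write $U\lhd V$ if
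$$\mathbb E\exp\big(c(1-c)U-cV\big)\le1\quad\text{for all }c\in(0,1).$$
Fix a boundary detector $b$, and let $a(v)=\Pr_{C\sim H(\cdot\mid v)}[b(C)=|v|]$. For a draft $D\sim H(\cdot\mid u)$, set
$$\xi=\sum_{t=|u|}^na(D_{1:t}),\qquad \Pi(\gamma)=\prod_{t=|u|}^n\big(1+\gamma\,a(D_{1:t})\big).$$

**Lemma 2 (One Draft).** *For $0<\gamma<1$, we have $\mathbb E\xi\le1$ and $\mathbb E\Pi(\gamma)\le1/(1-\gamma)$. If $b(D)\ge|u|$ almost surely, then $\mathbb E\xi=1$ and $\mathbb E\Pi(-\gamma)\le1-\gamma+\gamma^2$.*

*Proof.* For $t\ge|u|$, the variable $a_t=a(D_{1:t})$ equals $\Pr[b(D)=t\mid D_{1:t}]$. Hence $\mathbb E\xi=\Pr[b(D)\ge|u|]$, and
$$\mathbb E\Big[\sum_{t'>t}a_{t'}\,\Big|\,D_{1:t}\Big]=\Pr[b(D)>t\mid D_{1:t}]\le1.$$
Let $\sigma_i=\sum_{t_1<\dots<t_i}a_{t_1}\cdots a_{t_i}$, with $\sigma_0=1$. For $i\ge2$, summing over $t_i$ conditionally on $D_{1:t_{i-1}}$ gives $\mathbb E\sigma_i\le\mathbb E\sigma_{i-1}$. So $\mathbb E\sigma_i\le1$ for all $i$. Finally, $\Pi(\gamma)=\sum_i\gamma^i\sigma_i$, and Bonferroni's inequality gives $\Pi(-\gamma)\le1-\gamma\sigma_1+\gamma^2\sigma_2$. ∎

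**Lemma 3 (Hits and Edits).**

*(a) For every editor and every $b$, we have $\mathbb EK\le\mathbb EN+1$ and $K\lhd N+1$.*

*(b) For the canonical editor for $M$ and $b=b_M$, we have $\mathbb EK=\mathbb EN+1$ and $N+1\lhd K$.*

*(c) For the canonical editor, $N+1\lhd\Lambda(X)+1$ and $\Lambda(X)+1\lhd N+1$.*

*Proof.* Fix $c\in(0,1)$ and put $\gamma=1-e^{-c}$. Let $\xi_j$ and $\Pi_j$ be the quantities above for draft $j$. Given the editor's entire run, $K$ is a sum of independent Bernoulli variables with means $a(X_{1:t})$.

(a) Say that draft $j$ *covers* $v$ if $v$ is a prefix of $D_j$ and $|v|\ge|u_j|$. Every prefix $v$ of $X$ is covered by the first draft that has $v$ as a prefix. Indeed, every proper prefix of a root is a prefix of an earlier draft. Consequently,
$$\mathbb E[K\mid\text{run}]\le\sum_{j=0}^N\xi_j,\qquad \mathbb E[(1+\gamma)^K\mid\text{run}]\le\prod_{j=0}^N\Pi_j(\gamma).$$
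The event $\{N\ge j\}$ and the root $u_j$ are determined before $D_j$ is drawn. Lemma 2 therefore gives
$$\mathbb EK\le\sum_{j\ge0}\Pr[N\ge j]=\mathbb EN+1.$$
It also shows that $\prod_{j\le\min(J,N)}(1-\gamma)\Pi_j(\gamma)$ is a nonnegative supermartingale in $J$, with mean at most $1$. By Fatou's lemma,
$$\mathbb E\big[(1+\gamma)^K(1-\gamma)^{N+1}\big]\le1.$$
The function $\ln(2-e^{-c})$ vanishes at $0$, has slope $1$ there, and has second derivative at least $-2$ for $c\ge0$. Thus $1+\gamma\ge e^{c(1-c)}$, which proves (a).

(b) For $b=b_M$, we have $a(v)=0$ unless $Z(v)=1$. By (P2), the prefixes with $Z=1$ covered by draft $j$ are exactly the prefixes of $X$ with $Z=1$ and length in $[|u_j|,\tau_j]$. These ranges partition $\{0,\dots,n\}$. Hence
$$\mathbb E[K\mid\text{run}]=\sum_{j=0}^N\xi_j,\qquad \mathbb E[(1-\gamma)^K\mid\text{run}]=\prod_{j=0}^N\Pi_j(-\gamma).$$
By (P1), $b_M(D_j)\ge|u_j|$, so the second half of Lemma 2 applies to every draft. The argument of (a) gives $\mathbb EK=\mathbb EN+1$ and
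$$\mathbb E\big[(1-\gamma)^K(1-\gamma+\gamma^2)^{-(N+1)}\big]\le1.$$
Comparing power series gives $2\cosh c-1\le e^{c^2}$. Therefore
$$1-\gamma+\gamma^2=e^{-c}(2\cosh c-1)\le e^{-c(1-c)},$$
which proves (b).

(c) Lemma 1 gives $\mathbb E[e^{\theta N}\mid X]\le\exp((e^\theta-1)\Lambda)$ for every real $\theta$. Taking $\theta=c(1-c)\le\ln(1+c)$ gives $N\lhd\Lambda$. Taking $\theta=-c$ and using $1-e^{-c}\ge c(1-c)$ gives $\Lambda\lhd N$. Adding $1$ to both sides preserves $\lhd$. ∎

**Lemma 4 (Tails and Change of Source).** *Let $0\le U\le n+1$ and $V\ge0$ be drawn from a fixed conditional law given $X$. Suppose that $U\lhd V$ when $X\sim G$. Then, when $X\sim M$, with probability at least $1-\eta$,*
$$\sqrt U\le\sqrt V+2\sqrt{R(X)+\zeta}.$$
*In particular, if $G=M$, the last term is $2\sqrt\zeta$.*

*Proof.* Let $F=\mathbf 1\{U>V\}\exp\big((\sqrt U-\sqrt V)^2/4\big)$. On $\{U>V\}$, put $c_*=(U-V)/(2U)\in(0,1/2]$. Then
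$$c(1-c)U-cV=\frac{(U-V)^2}{4U}-U(c-c_*)^2\ge\frac{(\sqrt U-\sqrt V)^2}{4}-U(c-c_*)^2 .$$
Restricting to $0\le c-c_*\le1/(2\sqrt{n+1})$ gives
$$\int_0^1e^{c(1-c)U-cV}\,dc\ \ge\ \frac{e^{-1/4}}{2\sqrt{n+1}}\,F .$$
Taking expectations yields $\mathbb E_GF\le3\sqrt{n+1}$. Since $M(x)e^{-R(x)}\le G(x)$, we also have
$$\mathbb E_M[Fe^{-R}]\le3\sqrt{n+1}=\eta e^\zeta .$$
Markov's inequality completes the proof. ∎

### C. Proofs of the Certification Results

*Proof of Theorem 3.* Apply Lemma 4 to Lemma 3(a), with both laws equal to the editor's output law. With probability at least $1-\eta$,
$$\sqrt K\le\sqrt{N+1}+2\sqrt\zeta , \tag{4}$$
and then $\hat N\le N$. The bound on $\mathbb EK$ is part of Lemma 3(a). If $X\sim M$, then $C_t\sim P_t$, which gives the last claim. ∎

*Proof of Theorem 4.* Given $X$, draw the following variables independently:

- the hit count $K_G$ of $b_G$, which Algorithm 1 uses;
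- the hit count $K_M$ of $b_M$;
- a sum $N_G$ of independent Bernoulli variables with means $\pi_G(X_{1:t})$, $1\le t\le n$.

If $X\sim G$, Lemma 1 shows that $(X,N_G)$ is distributed as the output and edit count of the canonical editor for $G$. Lemma 3(a) and (b) then give
$$K_M\lhd N_G+1\quad\text{and}\quad N_G+1\lhd K_G\qquad\text{when }X\sim G.$$
When $X$ comes from the canonical editor for $M$, Lemma 3(b) gives $N+1\lhd K_M$.

Apply Lemma 4 to each of these three relations. Under $M$, with probability at least $1-3\eta$,
$$
\begin{aligned}
\sqrt{N+1}&\le\sqrt{K_M}+2\sqrt\zeta,\\
\sqrt{K_M}&\le\sqrt{N_G+1}+2\sqrt{R+\zeta},\\
\sqrt{N_G+1}&\le\sqrt{K_G}+2\sqrt{R+\zeta}.
\end{aligned}
$$
By (2), $\sqrt{K_G}\le\sqrt{\hat N+1}+2\sqrt\zeta$. Adding the four inequalities proves the first claim of (i). The second follows from $((p-q)^+)^2\ge p^2-2pq$ for $p,q\ge0$.

For (ii), generate $X\sim M$ by the canonical editor. Soundness gives $\tilde N\le N$ with probability at least $1-\eta$. Combine this with (i). ∎

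*Proof of Corollary 1.* Enumerate all finite-order Markov chains $G_1,G_2,\dots$ that have positive rational transition probabilities and a uniform initial block. Let $G=\sum_i2^{-i}G_i$.

If $G_i$ has order $r$ and kernel $g_i$, stationarity gives
$$\limsup_n\frac1n\,\mathbb E_M\ln\frac1{G(X)}\le\mathbb E_M\ln\frac1{g_i(X_{r+1}\mid X_{1:r})}.$$
The infimum of the right side over kernels of order $r$ is the conditional entropy of $X_{r+1}$ given $X_{1:r}$. As $r\to\infty$, this decreases to the entropy rate $\lim_n\frac1n\mathbb E_M\ln(1/M(X))$. Hence $\mathbb E_M\ln(M/G)=o(n)$.

Since $\mathbb E_M(\ln(G/M))^+\le\mathbb E_M[G/M]\le1$, it follows that $\mathbb E_MR=o(n)$. Theorems 3 and 4 now give $(N-\hat N)/n\to0$ in probability for the canonical editor. Finally, $\mathbb E(N-\Lambda)^2\le n$ by Lemma 1. ∎

*Proof of Theorem 5.* Let $\mathcal S=\{-1,0,1\}$ and $\epsilon=\sqrt{\rho/\ell}$. Let $h$ be uniform on $\{\pm1\}$ after every prefix. For $\theta\in\{\pm1\}^\ell$, let $M_\theta$ have independent units. Odd positions equal $0$, and position $2i$ equals $s=\pm1$ with probability $(1+\epsilon\theta_is)/2$.

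Let $G$ be the uniform mixture of the $M_\theta$. Its even positions are independent and uniform. An editor produces $G$ with exactly $\ell$ edits, by writing $0$ at each odd position in turn. Soundness gives $\Pr_G[\tilde N>\ell]\le\eta$, so the same bound holds for some $M=M_\theta$.

For this $M$, every odd position has $\pi=Z=1$ almost surely, and every even position has $\mathbb E\pi=\epsilon/2$. Theorem 1(i), proved below, gives $N^*=\ell+\ell\epsilon/2$. Also,
$$\mathbb E_M[M/G]=(1+\epsilon^2)^\ell\le e^\rho .$$
Jensen's inequality gives $\mathbb E_MR\le\ln(1+e^\rho)\le\rho+1$. ∎

*Proof of Theorem 6.* A single-pass editor has $N\le n$. Assign to round $j$ the cuts $|u_j|\le t<|u_{j+1}|$, with the convention $|u_{N+1}|=n+1$. Draft $j$ covers the corresponding prefixes of $X$.

Fix $0\le i\le j\le n$. Let $N_{ij}$ be the number of rounds among $i,\dots,j$ that take place, and let $K_{ij}$ be the number of hits assigned to them. Keeping only the factors for these rounds in the proof of Lemma 3 gives $K_{ij}\lhd N_{ij}$. For the canonical editor and $b_M$, it also gives $N_{ij}\lhd K_{ij}$.

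Apply Lemma 4 at level $\eta/(n+1)^2$ and take a union bound over $(i,j)$. Any interval $I$ lies within the cuts of at most $N_I+1$ consecutive rounds. It also contains all the cuts of at least $N_I-1$ consecutive rounds. Both claims follow. ∎

### D. Proofs of the Results on Hidden Spans

*Proof of Theorem 1.* (i) By Theorem 3, every editor with output law $M$ has $\mathbb EN+1\ge(n+1)\mathrm{Acc}^*$. By Lemmas 1 and 3(b), the canonical editor has
$$\mathbb E\Lambda+1=\mathbb EN+1=(n+1)\,\mathrm{Acc}(b_M)\le(n+1)\,\mathrm{Acc}^* .$$
So equality holds throughout.

(ii) Take $b=b_M$. For the canonical editor, apply Lemma 4 to $\Lambda+1\lhd N+1$ and to $N+1\lhd K$. With probability at least $1-2\eta$,
$$\sqrt{\Lambda(X)+1}\le\sqrt K+4\sqrt\zeta . \tag{5}$$
The law of $(X,K)$ depends only on the law of $X$. Hence (5) holds with the same probability for every editor with output law $M$. Combine it with (4).

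(iii) Let $X\sim M$. Write $Y_t,Z_t,\pi_t$ for the values at $X_{1:t}$, and put $d_t=d(X_{1:t-1})$. Almost surely, $0<Z_t\le1$.

For the lower bound, $Z_t^{-1/2}=Y_t^{-1/2}+(1-Y_t^{-1/2})^+\le Y_t^{-1/2}+\pi_t$, and
$$\mathbb E[Y_t^{-1/2}\mid X_{1:t-1}]=Z_{t-1}^{-1/2}(1-d_t)\le Z_{t-1}^{-1/2}-d_t .$$
Summing over $t$ gives $1\le\mathbb EZ_n^{-1/2}\le1-\Gamma+N^*$.

For the upper bound, let $g(y)=y/(1+y)$, with $g(\infty)=1$. Then $g(Y_t)-g(Z_t)\ge\pi_t/4$. Put $z=Z_{t-1}$, and abbreviate the next-unit probabilities to $h,m$. The sums below run over units with $h+m>0$. Using $\sum(m-h)=0$ and then $z(h+m)\le h+zm$,
$$
\begin{aligned}
\mathbb E[g(Y_t)\mid X_{1:t-1}]-g(z)
&=\frac z{1+z}\sum\frac{m(m-h)}{h+zm}
=\frac z{(1+z)^2}\sum\frac{(m-h)^2}{h+zm}\\
&\le\sum\frac{(m-h)^2}{h+m}\le2\sum(\sqrt m-\sqrt h)^2=4d_t .
\end{aligned}
$$
Summing over $t$ gives $N^*/4\le4\Gamma+g(1)$, and $g(1)=1/2$. ∎

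*Proof of Theorem 2.* For the upper bound, use $b_M$ and declare "machine" when $\sqrt K>\sqrt{k+1}+2\sqrt\zeta$. By (4), the false-positive rate is at most $\eta$ for every editor with $N\le k$. By (5), the miss probability is at most $\Pr_M[\Delta_k\le6\sqrt\zeta]+2\eta$.

For the lower bound, run the canonical editor, but output the current draft if a $(k+1)$-st edit would be needed. On the event $\{N\le k\}$, this output equals the canonical output, which has law $M$. Every test therefore has total error at least $\Pr[N\le k]$. By Lemmas 3(c) and 4,
$$\sqrt{N+1}\le\sqrt{\Lambda+1}+2\sqrt\zeta$$
with probability at least $1-\eta$. Hence $\Pr[N\le k]\ge\Pr_M[\Delta_k\le-2\sqrt\zeta]-\eta$. ∎

*Proof of Theorem 7.* Mark the positions of an infinite machine text independently with probabilities $\pi_t$, as in Lemma 1. Every mark has $Z=1$, so the marks form a renewal process. Let $T$ be the position of the first mark, and let $S_t=\sum_{i\le t}\ln(m(X_i)/h(X_i))$. By (1),
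$$\Pr[T>j]=\mathbb E\prod_{t\le j}(1-\pi_t)=\mathbb E\exp\Big(-\max_{0\le t\le j}S_t\Big).$$
Spitzer's identity [20] states that, for a walk with IID real increments and $0\le q<1$,
$$\sum_{j\ge0}q^j\,\mathbb Ee^{-\max_{0\le t\le j}S_t}=\exp\Big(\sum_{j\ge1}\frac{q^j}{j}\,\mathbb Ee^{-S_j^+}\Big).$$
It extends to increments equal to $+\infty$ by truncation and dominated convergence.

Here $\mathbb Ee^{-S_j^+}=\varepsilon_j\le(\sum_s\sqrt{h(s)m(s)})^j$, which decays geometrically. Letting $q\uparrow1$ gives $\mathbb ET=1/\kappa<\infty$. By the law of large numbers, $N/n\to\kappa$. Since $\mathbb E(N-\Lambda)^2\le n$, we obtain $\Lambda/n\to\kappa$ in probability. Boundedness then gives $N^*/n\to\kappa$. Theorem 2 with $\eta=1/(n+1)$ gives the threshold. ∎
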